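\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[A short proof of global convergence for CBO on manifolds]{A short proof of global convergence for consensus-based optimization on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\calE}{\mathcal E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calV}{\mathcal V}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{abstract}
We give a short proof of the global convergence theorem of Huang, Kim and Park for mean-field consensus-based optimization on manifolds with bounded curvature. The main step is a lower bound for the mass near the minimizer. We obtain it by testing the equation with the square of a function satisfying $\Delta\varphi\ge-\Lambda\varphi$, for which drift and diffusion combine into a perfect square. The proof has no decomposition into regions and no stopping times, and it applies to every continuous objective with a unique minimizer. It yields every decay rate below an explicit threshold, which we show to be optimal. The rate printed in the original theorem is affected by a missing factor $2$. We prove the theorem with the corrected constant, prove it as printed when the printed rate is below the threshold, and show that it fails when that rate is above the threshold.
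\end{abstract}

\maketitle

\section{Introduction}

\emph{Consensus-based optimization} (CBO) \cite{PTTM} minimizes a function $\calE$ without using its derivatives. Particles drift toward an average of their positions weighted by $w_\alpha:=e^{-\alpha\calE}$, and each one feels a noise proportional to the size of its drift. In Euclidean space, the mean-field dynamics was analyzed in \cite{CCTT} for well-prepared data. Fornasier, Klock and Riedl \cite{FKR} treated initial laws that merely have the minimizer in their support. Huang, Kim and Park \cite{HKP} formulated the method intrinsically on a Riemannian manifold and extended the result of \cite{FKR} to it. Our purpose is to give a simpler proof of their convergence theorem.

\medskip

\noindent\textbf{CBO on a manifold.}
Fix $\lambda,\sigma>0$ and a point $o\in M$. We work under the following hypotheses.

\smallskip

\noindent\textbf{(M)} \textit{$M$ is a complete connected $d$-dimensional Riemannian manifold without boundary, $\inj(M)>0$, and the sectional curvatures lie in $[-\kappa_-,\kappa_+]$, where $\kappa_\pm>0$.}

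\smallskip

\noindent\textbf{(R)} \textit{$0<\delta<R$ and $R+\delta<\min\{\inj(M)/2,\ \pi/(2\sqrt{\kappa_+})\}$.}

\smallskip

\noindent\textbf{(E$_0$)} \textit{$\calE:M\to\bbr$ is continuous and has a unique global minimizer $x^*$, which lies in the open ball $B_R(o)$.}

\smallskip

\noindent\textbf{(I)} \textit{The initial law satisfies $x^*\in\supp\rho_0\subset\overline{B_R(o)}$.}

\smallskip

All four follow from the standing hypotheses of \cite[Section 4]{HKP}, where $\calE$ is also required to be Lipschitz and to satisfy a growth condition around $x^*$. We write
\[
B:=\overline{B_R(o)},\qquad U:=B_{R+\delta}(o),\qquad D:=d+2(d-1)\sqrt{\kappa_-}\,R .
\]
Let $h:\bbr\to[0,1]$ be smooth and non-increasing, with $h=1$ on $(-\infty,0]$, $h>0$ on $(0,1)$ and $h=0$ on $[1,\infty)$. (Positivity on $(0,1)$ is implicit in \cite{HKP}: it holds for the cutoff given there and is used in the proof of \cite[Proposition 4.2]{HKP}.) Set
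\[
\zeta(x):=h\Big(\frac{\dist(x,o)-R}{\delta}\Big),\qquad
a(x):=\sigma\,h\Big(\frac{\dist(x,o)-R+\delta}{\delta}\Big).
\]
Thus $\zeta=1$ on $B$, $\zeta=0$ outside $U$, and $a>0$ exactly on $B_R(o)$. The mean-field equation of \cite{HKP} is
\begin{equation}\label{eq:main}
\begin{cases}
\displaystyle \partial_t\rho_t=-\lambda\operatorname{div}(u_\alpha^t\rho_t)+\frac12\Delta\big(a^2\|u_\alpha^t\|^2\rho_t\big),\\[2mm]
\displaystyle u_\alpha^t(x)=\frac{\zeta(x)}{Z_t}\int_U\zeta(y)\,w_\alpha(y)\log_xy\,\dd\rho_t(y),\qquad Z_t=\int_Mw_\alpha\,\dd\rho_t,
\end{cases}
\end{equation}
with $u_\alpha^t=0$ outside $U$. Adding a constant to $\calE$ does not change $u_\alpha^t$, so we normalize $\calE(x^*)=0$.

\medskip

\noindent\textbf{The convergence theorem.}
Concentration at $x^*$ is measured by
\[
\calV[\rho]:=\int\Psi\,\dd\rho,\qquad \Psi(x):=\tfrac12\dist(x,x^*)^2 .
\]
We say that \emph{convergence holds at rate $c>0$} if, for every $\varepsilon\in(0,\calV[\rho_0])$ and all sufficiently large $\alpha$, there is a time $T_*\le T_\varepsilon:=c^{-1}\log(\calV[\rho_0]/\varepsilon)$ such that
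\begin{equation}\label{eq:goal}
\calV[\rho_{T_*}]\le\varepsilon\qquad\text{and}\qquad \calV[\rho_t]\le e^{-ct}\,\calV[\rho_0]\quad\text{for all }t\in[0,T_*].
\end{equation}
Theorem 4.1 of \cite{HKP} asserts convergence at rate $C_{20}/2$ whenever $C_{20}:=2\lambda-\frac12\sigma^2D$ is positive. (There $\rho_0(B_R(o))=1$ and $\Psi$ is integrated over $B_R(o)$ only, so our form of \eqref{eq:goal} implies theirs.)

This constant needs a correction. In the proof of \cite[Lemma 4.1]{HKP}, the integral $\int\|\log_xx^*\|^2\dd\rho_t$ is counted as $\calV[\rho_t]$, whereas it equals $2\calV[\rho_t]$. With the factor restored, $C_{20}$ becomes $2\lambda-\sigma^2D$, in agreement with the Euclidean constant $2\lambda-d\sigma^2$ of \cite{FKR}. The uncorrected statement is false for some parameters, already on $\bbr$ (Example \ref{ex:flat}).

\medskip

\noindent\textbf{Earlier proofs.}
The main difficulty is to bound $\rho_t(B_r(x^*))$ from below, uniformly in $\alpha$, although the diffusion degenerates. Following \cite{FKR}, the proof in \cite{HKP} applies the generator to an exponential mollifier and cuts the ball into three regions, depending on the drift and on two auxiliary parameters. Each region has its own estimate. The result is then coupled to a quantitative Laplace principle and a nonlinear differential inequality for $\calV$ through two stopping times.

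Several Euclidean and Hilbert space variants are known. Polynomial test functions are used in \cite{FRRS,FS}; the argument of \cite{FRRS} treats a thin boundary layer separately and distinguishes cases for the position of the consensus point. The argument closest to ours is that of Huang and Kouhkouh \cite[Lemma 3.3]{HK}. They view their lower bound for the generator as a quadratic function of the size of the drift, and split the ball according to the sign of its leading coefficient. Full support is proved in \cite{Sun} for fixed $\alpha$, while here we need a bound uniform in $\alpha$.

\medskip

\noindent\textbf{Our approach.}
We use a square $\varphi^2$ as the test function. The diffusion then produces the term $a^2\|u_\alpha^t\|^2\|\nabla\varphi\|^2$, and the drift costs at most $2\lambda\varphi\|u_\alpha^t\|\|\nabla\varphi\|$. Both involve the same product $\|u_\alpha^t\|\|\nabla\varphi\|$. Their sum is therefore at least $-\lambda^2\varphi^2/a^2$, whatever the size and direction of the drift. All that is left to ask of $\varphi$ is the inequality $\Delta\varphi\ge-\Lambda\varphi$, which does not involve the dynamics.

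The functional $\calV$ and the route from a mass bound to the Laplace principle are due to \cite{FKR}. Using boundedness built into the model to control the drift in advance appears in \cite{BCFHW,FRRS}. Squaring a cutoff to absorb a first-order term is the familiar device behind Caccioppoli's inequality, and our $\varphi$ is a classical barrier from parabolic theory; see, e.g., \cite[Chapter II]{Lieberman}. Our observation is that these two devices remove the case analysis.

\medskip

\noindent\textbf{Contributions.}
Define
\begin{equation}\label{eq:k}
k(x):=2\lambda-a(x)^2\Delta\Psi(x),\qquad k_*:=\min_Bk .
\end{equation}
Laplacian comparison gives $k_*\ge2\lambda-\sigma^2D$; see \eqref{eq:Psi}.
\begin{itemize}
\item We prove convergence at every rate $c<k_*$, with $T_*=T_\varepsilon$ (Theorem \ref{thm:main}). This contains \cite[Theorem 4.1]{HKP} with the corrected constant. It also contains the theorem exactly as printed whenever $C_{20}/2<k_*$, in particular whenever $4\lambda>3\sigma^2D$.
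\item We show that, on every manifold, each rate $c>k_*$ fails for some admissible $\rho_0$ (Proposition \ref{prop:sharp}). The rate $c=k_*$ can fail as well (Remark \ref{rem:endpoint}). So the restriction $c<k_*$ cannot be removed.
\end{itemize}

Section \ref{sec:2} recalls the textbook geometry that we need and shows that solutions stay in $B$. Section \ref{sec:3} proves the theorem. These two sections use no result from the CBO literature. Section \ref{sec:4} concerns optimality and is not needed for the proof.

\section{Preliminaries}\label{sec:2}

\subsection{Injectivity radius and comparison theorems}
We use three standard consequences of \textbf{(M)} and \textbf{(R)}.

\begin{itemize}
\item[(G1)] Any two points of $U$ are at distance less than $\inj(M)$. Hence $\log_xy$ is smooth on $U\times U$ and has norm $\dist(x,y)$, and $\Psi$ is smooth on $U$ with $\nabla\Psi(x)=-\log_xx^*$.
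\item[(G2)] The minimizing geodesic between two points of $U$ lies in $U$, and $\dist(\cdot,o)$ is convex along it \cite[Theorem 6.4.8]{Petersen}.
\item[(G3)] On $U\setminus\{x^*\}$ one has $\Delta\Psi\le1+(d-1)\tau\coth\tau$, where $\tau=\sqrt{\kappa_-}\dist(\cdot,x^*)$. This is Laplacian comparison \cite[Lemma 7.1.9]{Petersen}.
\end{itemize}
Since $\tau\coth\tau\le1+\tau$ and $B$ has diameter at most $2R$, we get
\begin{equation}\label{eq:Psi}
\|\nabla\Psi\|^2=2\Psi\qquad\text{and}\qquad\Delta\Psi\le D\qquad\text{on }B .
\end{equation}

\subsection{Weak solutions and invariance of the ball}
The generator of \eqref{eq:main} is
\[
\calL_t\phi:=\lambda\langle u_\alpha^t,\nabla\phi\rangle+\tfrac12a^2\|u_\alpha^t\|^2\Delta\phi .
\]

\begin{definition}[{\cite[Definition 2.1]{HKP}}]
A narrowly continuous curve $(\rho_t)_{t\in[0,T]}$ of probability measures starting at $\rho_0$ is a \emph{weak solution} of \eqref{eq:main} if
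\begin{equation}\label{eq:weak}
\frac{\dd}{\dd t}\int\phi\,\dd\rho_t=\int\calL_t\phi\,\dd\rho_t\qquad\text{for all }\phi\in C_c^\infty(M),\ t\in(0,T).
\end{equation}
\end{definition}

The coefficients of $\calL_t$ are bounded, because $\|u_\alpha^t\|\le2(R+\delta)$. Hence \eqref{eq:weak} extends to $\phi\in C_c^2(M)$: under approximation in $C^2$, both integrals converge uniformly in $t$. It also holds for constants.

\begin{lemma}\label{lem:inv}
Every weak solution satisfies $\rho_t(B)=1$ for all $t\in[0,T]$. Consequently,
\begin{equation}\label{eq:u}
u_\alpha^t(x)=\frac1{Z_t}\int_Bw_\alpha(y)\log_xy\,\dd\rho_t(y)\quad\text{and}\quad\|u_\alpha^t(x)\|\le2R\qquad\text{for }x\in B .
\end{equation}
\end{lemma}

\begin{proof}
Let $F:=(\dist(\cdot,o)-R)_+^3$ on $U$. Extend it to a $C^2$ function on $M$ that is positive outside $B$ and constant outside a compact set. By (G2), $F$ is convex along minimizing geodesics in $U$, so
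\[
\langle\nabla F(x),\log_xy\rangle\le F(y)-F(x)\le F(y)\qquad\text{for }x,y\in U .
\]
Moreover $a^2\Delta F\equiv0$, and $\zeta$ and $w_\alpha$ take values in $[0,1]$. Therefore \eqref{eq:weak} gives
\[
\frac{\dd}{\dd t}\int F\,\dd\rho_t\le\frac{\lambda}{Z_t}\int F\,\dd\rho_t .
\]
The function $Z_t$ is continuous and positive on $[0,T]$, and $\int F\,\dd\rho_0=0$. By Gr\"onwall's inequality, $\int F\,\dd\rho_t=0$ for all $t$.
\end{proof}

In particular \eqref{eq:weak} holds for $\phi=\Psi$, which agrees near $B$ with a function in $C_c^\infty(U)$.

\section{Global Convergence}\label{sec:3}

The proof has three steps.

\smallskip
\noindent$\bullet$ Step A: The mass near $x^*$ obeys an exponential lower bound that does not depend on $\alpha$ (Proposition \ref{prop:mass}).

\smallskip
\noindent$\bullet$ Step B: Hence $u_\alpha^t(x)\to\log_xx^*$ as $\alpha\to\infty$, uniformly on $[0,T]\times B$ (Proposition \ref{prop:laplace}).

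\smallskip
\noindent$\bullet$ Step C: Hence $\calV[\rho_t]$ satisfies a linear differential inequality (Theorem \ref{thm:main}).

\subsection{Persistence of mass near the minimizer}
For $0<r<R-\dist(x^*,o)$, put
\[
s:=\Big(1-\frac{2\Psi}{r^2}\Big)_+,\qquad \varphi_r:=s^2,\qquad a_r:=\inf_{B_r(x^*)}a>0 .
\]
The function $\varphi_r^2=s^4$ belongs to $C_c^2(M)$, takes values in $[0,1]$, and is positive exactly on $B_r(x^*)$. By \textbf{(I)}, $m_r:=\int\varphi_r^2\,\dd\rho_0>0$.

\begin{proposition}\label{prop:mass}
Let $\Lambda:=(D+2)^2/(2r^2)$ and $p_r:=\lambda^2/a_r^2+4\sigma^2R^2\Lambda$. For every $\alpha>0$, every weak solution satisfies
\[
\int\varphi_r^2\,\dd\rho_t\ge m_re^{-p_rt}\qquad\text{for all }t\in[0,T].
\]
\end{proposition}

\begin{proof}
Write $\varphi=\varphi_r$ and $u=u_\alpha^t$. On $B_r(x^*)$, \eqref{eq:Psi} gives $\|\nabla s\|^2=4(1-s)/r^2$ and $\Delta s\ge-2D/r^2$. Using $8-4z\ge-z^2/2$ with $z=(D+2)s$, we find
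\[
\Delta\varphi=2\|\nabla s\|^2+2s\Delta s\ge\frac{8-4(D+2)s}{r^2}\ge-\Lambda\varphi .
\]
Now complete the square and use $\|u\|\le2R$:
\begin{align*}
\calL_t(\varphi^2)&=2\lambda\varphi\langle u,\nabla\varphi\rangle+a^2\|u\|^2\|\nabla\varphi\|^2+a^2\|u\|^2\varphi\Delta\varphi\\
&\ge\Big(a\|u\|\|\nabla\varphi\|-\frac{\lambda\varphi}{a}\Big)^2-\Big(\frac{\lambda^2}{a^2}+a^2\|u\|^2\Lambda\Big)\varphi^2\ \ge\ -p_r\varphi^2 .
\end{align*}
Outside $B_r(x^*)$, both $\calL_t(\varphi^2)$ and $\varphi^2$ vanish. The claim follows from \eqref{eq:weak} and Gr\"onwall's inequality.
\end{proof}

\subsection{Laplace principle}
The mass bound controls the denominator $Z_t$, and this identifies the drift for large $\alpha$.

\begin{proposition}\label{prop:laplace}
For all $T,\theta>0$ there is $\alpha_0>0$ such that, for $\alpha\ge\alpha_0$, every weak solution on $[0,T]$ satisfies
\[
\|u_\alpha^t(x)-\log_xx^*\|\le2\theta\qquad\text{for all }x\in B,\ t\in[0,T].
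\]
\end{proposition}

\begin{proof}
The set $\{(x,y)\in B\times B:\|\log_xy-\log_xx^*\|\ge\theta\}$ is compact and contains no pair with $y=x^*$. By \textbf{(E$_0$)}, there is $\gamma>0$ such that $\calE(y)\ge2\gamma$ on this set. Choose $r$ so small that $\calE\le\gamma$ on $B_r(x^*)$. Then, for all $x,y\in B$,
\[
w_\alpha(y)\,\|\log_xy-\log_xx^*\|\le\theta\,w_\alpha(y)+4Re^{-2\alpha\gamma},
\qquad
w_\alpha(y)\ge e^{-\alpha\gamma}\varphi_r(y)^2 .
\]
Integrate both inequalities against $\dd\rho_t(y)$. By \eqref{eq:u} and Proposition \ref{prop:mass},
\[
\|u_\alpha^t(x)-\log_xx^*\|\le\theta+\frac{4Re^{-2\alpha\gamma}}{Z_t}\le\theta+\frac{4R}{m_r}\,e^{p_rT-\alpha\gamma}.
\]
The last term is at most $\theta$ as soon as
\begin{equation}\label{eq:alpha0}
\alpha\ge\alpha_0:=\frac1\gamma\Big(p_rT+\log\Big(1+\frac{4R}{m_r\theta}\Big)\Big).
\end{equation}
This proves the proposition.
\end{proof}

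\subsection{Proof of the convergence theorem}
Recall $k$ and $k_*$ from \eqref{eq:k}.

\begin{theorem}\label{thm:main}
Assume \textbf{(M)}, \textbf{(R)}, \textbf{(E$_0$)} and \textbf{(I)}. Let $0<c<k_*$ and $\varepsilon\in(0,\calV[\rho_0])$, and set $T_\varepsilon:=c^{-1}\log(\calV[\rho_0]/\varepsilon)$. There is $\alpha_0>0$ such that, for $\alpha\ge\alpha_0$, every weak solution of \eqref{eq:main} on $[0,T_\varepsilon]$ satisfies
\[
\calV[\rho_t]\le e^{-ct}\,\calV[\rho_0]\quad\text{for all }t\in[0,T_\varepsilon],\qquad\text{and hence}\qquad\calV[\rho_{T_\varepsilon}]\le\varepsilon .
\]
In particular, every $c\in(0,2\lambda-\sigma^2D)$ is allowed, and $c=C_{20}/2$ is allowed if $4\lambda>3\sigma^2D$.
\end{theorem}

\begin{proof}
For $x\in B$, write $u=u_\alpha^t(x)$ and $\ell=\log_xx^*$. Since $\nabla\Psi=-\ell$ and $\|\ell\|^2=2\Psi$,
\[
\calL_t\Psi+k\Psi=-\lambda\langle u-\ell,\ell\rangle+\tfrac12a^2\big(\|u\|^2-\|\ell\|^2\big)\Delta\Psi .
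\]
Both $u$ and $\ell$ have norm at most $2R$. With $C:=2R(\lambda+\sigma^2\max_B|\Delta\Psi|)$, it follows that
\begin{equation}\label{eq:LPsi}
|\calL_t\Psi+k\Psi|\le C\,\|u-\ell\|\qquad\text{on }B .
\end{equation}
Take $\alpha_0$ from Proposition \ref{prop:laplace} with $T=T_\varepsilon$ and $\theta=(k_*-c)\varepsilon/(2C)$. For $\alpha\ge\alpha_0$, \eqref{eq:weak} and \eqref{eq:LPsi} give
\[
\frac{\dd}{\dd t}\calV[\rho_t]\le-k_*\calV[\rho_t]+(k_*-c)\varepsilon\qquad\text{on }(0,T_\varepsilon).
\]
On this interval $g(t):=e^{-ct}\calV[\rho_0]\ge\varepsilon$, so $g'=-cg\ge-k_*g+(k_*-c)\varepsilon$. Hence $e^{k_*t}(\calV[\rho_t]-g(t))$ is non-increasing. It vanishes at $t=0$, so $\calV[\rho_t]\le g(t)$ on $[0,T_\varepsilon]$.

Finally, $k_*\ge2\lambda-\sigma^2D$ by \eqref{eq:Psi}, and $4\lambda>3\sigma^2D$ implies $0<C_{20}/2<2\lambda-\sigma^2D$.
\end{proof}

\begin{remark}
Under the stronger hypotheses of \cite{HKP}, the threshold \eqref{eq:alpha0} is explicit. Suppose that $\calE$ is $L$-Lipschitz, that $\eta\dist(\cdot,x^*)\le\calE^\nu$ on $B_{R_0}(x^*)$, and that $\calE>\calE_\infty>0$ elsewhere. Let $L'$ be a common Lipschitz constant on $B$ for the maps $\log_x$, $x\in B$. Then one may take $2\gamma=\min\{\calE_\infty,(\eta\theta/L')^{1/\nu}\}$ and any positive $r<\min\{\gamma/L,\,R-\dist(x^*,o)\}$.
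\end{remark}

\section{Optimality of the Decay Rate}\label{sec:4}

Since \eqref{eq:LPsi} is a two-sided estimate, it also shows that no rate above $k_*$ is possible. We integrate over the open ball here, so that the conclusion applies to the functional of \cite{HKP} as well as to ours.

\begin{proposition}\label{prop:sharp}
Assume \textbf{(M)}, \textbf{(R)} and \textbf{(E$_0$)}, and let $c>k_*$ and $T>0$. There is a smooth probability density $\rho_0$, compactly supported in $B_R(o)$ and satisfying \textbf{(I)}, such that
\[
\beta:=\int(c-k)\Psi\,\dd\rho_0>0 .
\]
For any such $\rho_0$ and all sufficiently large $\alpha$, every weak solution on $[0,T]$ satisfies
\[
\int_{B_R(o)}\Psi\,\dd\rho_t>e^{-ct}\,\calV[\rho_0]\qquad\text{for all sufficiently small }t>0 .
\]
In particular \eqref{eq:goal} fails, since it forces $T_*>0$.
\end{proposition}

\begin{proof}
The function $(c-k)\Psi$ is positive on a nonempty open subset of $B_R(o)$. To obtain $\rho_0$, put almost all the mass in that subset and the rest around $x^*$.

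Fix $\theta$ with $0<2C\theta<\beta$, and let $\alpha\ge\alpha_0$ as in Proposition \ref{prop:laplace}. Choose $\chi\in C_c^\infty(B_R(o))$ with $0\le\chi\le1$ and $\chi=1$ on an open set $O\supset\supp\rho_0$. The function $f(t):=e^{ct}\int\chi\Psi\,\dd\rho_t$ satisfies
\[
f'(t)=e^{ct}\int(c+\calL_t)(\chi\Psi)\,\dd\rho_t .
\]
The integrand is bounded uniformly in $t$. By \eqref{eq:LPsi}, it is at least $(c-k)\Psi-2C\theta$ on $O$. As $t\to0$, narrow continuity gives $\rho_t(O)\to1$ and $\int(c-k)\Psi\,\dd\rho_t\to\beta$. Hence $\liminf_{t\to0}f'(t)\ge\beta-2C\theta>0$, and $f(t)>f(0)=\calV[\rho_0]$ for small $t>0$.
\end{proof}

\begin{example}\label{ex:flat}
Take $M=\bbr$, $o=x^*=0$, $\calE(x)=|x|$, $\kappa_\pm=1$, $R=1$ and $\delta=\frac12$. Let $\rho_0$ be a smooth even density with support $[-\frac12,\frac12]$. These data satisfy all the hypotheses of \cite{HKP}. Here $D=1$, and $k=k_*=2\lambda-\sigma^2$ on $\supp\rho_0$.

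To exhibit a weak solution, let $W$ be a Brownian motion and let $\rho_t$ be the law of the solution of
\[
\dd X_t=-\lambda X_t\,\dd t+a(X_t)X_t\,\dd W_t,\qquad X_0\sim\rho_0 .
\]
The coefficients are Lipschitz and odd, so $\rho_t$ is well defined and even. The process stays in $[-1,1]$, because outside this interval the noise vanishes and the drift points inward. Thus $u_\alpha^t(x)=-x$ on $[-1,1]$, and by It\^o's formula $\rho$ is a weak solution of \eqref{eq:main} for every $\alpha$.

If $\sigma^2<4\lambda<3\sigma^2$, then $C_{20}>0$ and $C_{20}/2>k_*$. By Proposition \ref{prop:sharp}, convergence at rate $C_{20}/2$ fails. For $\lambda=1$ and $\sigma^2=3$ we have $C_{20}=\frac12$ and $k_*=-1$, and $\calV[\rho_t]$ initially increases.
\end{example}

\begin{remark}\label{rem:endpoint}
The endpoint $c=k_*$ cannot be included in Theorem \ref{thm:main} either. In the setting of Example \ref{ex:flat}, take instead $\rho_0=\frac14\delta_{-1/2}+\frac14\delta_0+\frac12\delta_{1/4}$; a weak solution exists by \cite[Theorem 3.2]{HKP}. On $B$ we have $u_\alpha^t(x)=b_t-x$, where $b_t:=Z_t^{-1}\int y\,w_\alpha(y)\,\dd\rho_t(y)$ is continuous in $t$ and $b_0>0$ for every $\alpha>0$. Since $\rho_0$ has mean zero,
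\[
\lim_{t\to0}\frac{\dd}{\dd t}\calV[\rho_t]=-k_*\calV[\rho_0]+\tfrac12\sigma^2b_0^2>-k_*\calV[\rho_0].
\]
\end{remark}

\end{document}
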